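# How Many Attack Channels Can an Uncertain Control System Withstand?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask how many channels an adversary must control before model uncertainty stops limiting the risk of stealthy attacks. The risk is the maximum expected loss of Anand, Teixeira and Ahlén, in which the adversary may gamble on not being detected. A known system with $n_r$ residuals withstands at most $n_r$ attack channels. With $v$ uncertain parameters and $n_r\ge2$, we prove that the largest number of channels compatible with bounded risk is $n_r\,v^{-1/2}(3\sqrt3/2)^v$, up to absolute constants. For $n_r\ge3$, this order is reached by almost every polynomial perturbation of the residual, of high enough degree. A single residual never withstands two channels. The proof rests on a codimension bound for polynomial maps with small log canonical threshold. Finally, an example shows that the limit disappears if attacks must be stealthy for all uncertainties.

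## I. Introduction

If an adversary knows the model and has more attack channels than the detector has residuals, then some attacks leave no trace in the residuals [1]. The impact measured by the output-to-output gain [2] is then typically infinite. It is natural to hope that the adversary's ignorance of the model can replace the missing residuals. This article determines to what extent it can. Three lines of work are closely related.

Firstly, Anand, Teixeira and Ahlén [3] measure the risk under a partly informed adversary by the maximum expected loss. To compute it, they require stealthiness for every uncertainty and then sample the uncertainty set. Their boundedness criterion [3, Lemma 4.5] concerns this restricted, sampled problem. It does not decide whether the maximum expected loss itself is bounded (see Section V).

Secondly, [4] assesses risk when the adversary knows the realized system, [5] attacks an uncertain plant with the help of disclosure resources, and [6] counts the actuators needed for a perfectly undetectable attack. The area is surveyed in [7]. To our knowledge, this literature does not say how many channels are compatible with a bounded expected loss.

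Thirdly, moving target defenses [8] and sensor coding [9] introduce secret parameters on purpose. Our results quantify what a given number of constant secret parameters can achieve.

The contributions are as follows.

1. We show that an adversary with too many channels causes unbounded risk in every system, whatever its order (Theorem 4.2).
2. For three or more residuals, we show that the risk is generically bounded up to a comparable number of channels (Theorem 4.3).
3. We determine the channel limit up to absolute constants (Theorem 4.4). For prescribed decay rates of the probability of stealthiness, we also find the exact leading constant as $n_r\to\infty$ (Corollary 4.5).

Sections II and III describe the system and the problem. Section IV states the results, Section V illustrates them, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* The unit circle is $\mathbb T$, the Euclidean norm is $|\cdot|$, and the $\ell_2$-norm of a signal is $\|\cdot\|$. The space $\ell_{2e}$ consists of all real signals on $\mathbb Z^+$. The letters $c,C$ denote positive constants that may change from line to line. For an integer $m\ge0$,
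$$b_v(m)\triangleq\binom{v+m-1}{v}$$
is the number of monomials of degree less than $m$ in $v$ variables. We extend $b_v$ to $[0,\infty)$ by linear interpolation, which makes it increasing and convex. We set
$$N_v\triangleq b_v(\lfloor v/2\rfloor+1)=\binom{v+\lfloor v/2\rfloor}{v}.$$
By Stirling's formula, $N_v$ is within absolute constant factors of $v^{-1/2}(3\sqrt3/2)^v$.

## II. Problem background

We use the closed loop of [3], which joins a process, a controller and an anomaly detector:
$$
\begin{aligned}
x[k+1]&=A(\delta)x[k]+B(\delta)a[k],\qquad x[0]=0,\\
y_p[k]&=C_p(\delta)x[k]+D_p(\delta)a[k],\\
y_r[k]&=C_r(\delta)x[k]+D_r(\delta)a[k].
\end{aligned}\tag{1}
$$
Here $a[k]\in\mathbb R^{n_a}$ is the attack, $y_p$ is the performance output, and $y_r[k]\in\mathbb R^{n_r}$ is the residual. The transfer matrices from $a$ to the two outputs are $G_p(z,\delta)$ and $G_r(z,\delta)$.

The uncertainty $\delta$ is uniformly distributed on $\Omega=[-1,1]^v$, with $v\ge1$. Any density bounded above and away from zero gives the same results. The adversary knows the family (1) and the distribution, but chooses $a$ without knowing $\delta$.

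**Assumption 2.1.** The matrices in (1) are rational in $\delta$, with denominators that do not vanish on $\Omega$. For every $\delta\in\Omega$, $A(\delta)$ is Schur stable and $B(\delta)$ has full column rank. ◁

**Assumption 2.2.** The matrix $G_p(1,0)$ has full column rank. ◁

Assumption 2.1 covers affine and linear fractional uncertainty. Assumption 2.2 says that every constant attack affects the nominal performance. Without it, one could add any number of harmless channels. A system satisfying both assumptions is called *admissible*.

## III. Problem formulation

For an attack $a$, let
$$\mathcal S(a)\triangleq\{\delta\in\Omega:\ \|y_r(\delta)\|\le1,\ \lim_{k\to\infty}x(\delta)[k]=0\}.$$

**Definition 3.1 (Maximum expected loss [3]).** The impact $X^A(a,\delta)$ equals $\|y_p(\delta)\|^2$ if $\delta\in\mathcal S(a)$, and zero otherwise. The risk is
$$\gamma_{RA}\triangleq\sup_{a\in\ell_{2e}}\mathbb E\,X^A(a,\delta).\qquad◁$$

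**Definition 3.2 (Stealth profile).** For $\alpha>0$, let
$$\pi(\alpha)\triangleq\sup\{\mathbb P(\mathcal S(a)):\ a\in\ell_{2e},\ \alpha\le\|a\|\le\infty\}.\qquad◁$$

**Definition 3.3 (Channel limit).** The channel limit $n_a^*(v,n_r)$ is the supremum of $n_a$ over all admissible systems with $v$ uncertain parameters, $n_r$ residuals and $\gamma_{RA}<\infty$. ◁

The problem is to determine $n_a^*(v,n_r)$. The order of the system is unrestricted.

## IV. Risk assessment under many attack channels

### A. Reduction to sinusoids

We first bound the stealth profile by a quantity that involves one frequency and one direction:
$$\mu(\epsilon)\triangleq\sup_{z\in\mathbb T,\ \xi\in\mathbb C^{n_a},\ |\xi|=1}\mathbb P\big(|G_r(z,\delta)\xi|\le\epsilon\big).$$

**Lemma 4.1.** We have $\pi(\alpha)\le2\mu(3/\alpha)$. If $\mu(\epsilon)\le C\epsilon^2$ for all $\epsilon>0$, then $\gamma_{RA}<\infty$.

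*Proof.* Let $0\ne a\in\ell_2$. By Parseval's identity,
$$\|y_r(\delta)\|^2=\|a\|^2\int_{\mathbb T}|G_r(z,\delta)\xi(z)|^2\,d\sigma(z),$$
where the probability measure $\sigma$ and the unit vectors $\xi(z)$ depend only on $a$. If $\|y_r(\delta)\|\le2$, Markov's inequality shows that $|G_r\xi|\le3/\|a\|$ on a set of $\sigma$-measure at least $1/2$. Fubini's theorem then gives
$$\mathbb P(\|y_r\|\le2)\le2\mu(3/\|a\|).\tag{2}$$

Now let $a\notin\ell_2$, and let $a_T$ equal $a$ before time $T$ and zero from then on. For $\delta\in\mathcal S(a)$, the residual of $a_T$ agrees with that of $a$ before time $T$. Afterwards it is the free response from $x[T]$, and $x[T]\to0$. Its norm is therefore at most 2 for all large $T$. By (2) and Fatou's lemma, $\mathbb P(\mathcal S(a))\le2\mu(\epsilon)$ for every $\epsilon>0$. This proves the first claim.

If $\mu(\epsilon)\le C\epsilon^2$, attacks outside $\ell_2$ have zero expected loss. The others have expected loss at most $C\|a\|^2\mu(3/\|a\|)$, which is bounded. ∎

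### B. Too many channels

**Theorem 4.2.** Consider an admissible system.

1. Let $m\ge1$ be an integer with $n_a>n_rb_v(m)$. For all large $\alpha$, some attack of norm $\alpha$ has $X^A\ge c\alpha^2$ with probability at least $c\alpha^{-v/m}$.
2. If $n_a>n_rN_v$, or if $n_r=1$ and $n_a\ge2$, then $\gamma_{RA}=\infty$.

*Proof.* For a real unit vector $\xi$, let $a[k]=\alpha\xi/\sqrt T$ for $0\le k<T$, and $a[k]=0$ afterwards. The state tends to zero. By Fejér's theorem, as $T\to\infty$,
$$\|y_r(\delta)\|\to\alpha|G_r(1,\delta)\xi|,\qquad \|y_p(\delta)\|\to\alpha|G_p(1,\delta)\xi|,$$
uniformly in $\delta$. Fix a ball $U\subset\Omega$ around $0$ on which $G_p(1,\delta)$ is uniformly injective. For large $T$, we have $X^A\ge c\alpha^2$ on
$$\{\delta\in U:\ |G_r(1,\delta)\xi|\le1/(2\alpha)\}.\tag{3}$$

Requiring the Taylor coefficients of $G_r(1,\delta)\xi$ at $0$ to vanish in degrees below $m$ imposes $n_rb_v(m)$ linear equations on $\xi$. A unit solution satisfies $|G_r(1,\delta)\xi|\le C|\delta|^m$, so (3) contains a ball of radius $c\alpha^{-1/m}$. This proves 1). For $m=\lfloor v/2\rfloor+1$, the expected loss is at least $c\alpha^{2-v/m}$, which tends to infinity.

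Finally, let $n_r=1$ and $\xi=(\cos\theta,\sin\theta,0,\dots,0)^T$. For each $\delta$, the function $\theta\mapsto G_r(1,\delta)\xi$ is a sinusoid of uniformly bounded amplitude. Its modulus is at most $1/(2\alpha)$ on a set of angles of measure at least $c/\alpha$. By Fubini's theorem, (3) has probability at least $c/\alpha$ for some $\theta$. The expected loss is then at least $c\alpha$. ∎

In words, the adversary bets that $\delta$ is close to its nominal value. Spare channels are spent on making the residual flat there.

### C. Generic protection

We next show that, for a generic residual, no strategy succeeds with substantially fewer channels.

Let $y_h=C_h(\delta)x+D_h(\delta)a\in\mathbb R^{n_h}$ be another output, rational in $\delta$ as in Assumption 2.1. Suppose that its transfer matrix $H(z,\delta)$ has full column rank on $\mathbb T\times\Omega$. We perturb the residual to
$$y_r+P(\delta)y_h,\tag{4}$$
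where $P$ is a real polynomial matrix. The choice $y_h=x$ is always allowed, by Assumption 2.1. If the measurement received by the detector qualifies as $y_h$, then (4) changes only the feedthrough gain of the detector.

Write $G_r=\mathcal G/\chi$ and $H=\mathcal H/\chi$. Here $\mathcal G$, $\mathcal H$ and the scalar $\chi$ are real polynomials in $(z,\delta)$, and $\chi\ne0$ on $\mathbb T\times\Omega$. Let $d_H$ be the degree of $\mathcal H$ in $\delta$.

**Theorem 4.3.** Let $\kappa>0$, let $d\ge1$ be an integer, and put $\kappa_d\triangleq\kappa+v/(d+1)$. Consider an admissible system with
$$n_a+v<(n_r-\lceil\kappa\rceil)\,b_v(v/\kappa_d).\tag{5}$$
Let $\Pi$ be the space of real $n_r\times n_h$ polynomial matrices of degree at most $\bar d$, where $\bar d\ge d+d_H$. For every $P\in\Pi$ outside a closed set of measure zero, there are $\kappa'>\kappa$ and $C$ such that the system with residual (4) satisfies
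$$\mu(\epsilon)\le C\epsilon^{\kappa'},\qquad \pi(\alpha)\le C\alpha^{-\kappa'}\qquad\text{for all }\epsilon,\alpha>0.$$
In particular, if $\kappa\ge2$, then $\gamma_{RA}<\infty$.

*Proof.* See Appendix A.3. ∎

By continuity, (5) holds for all large $d$ whenever $n_a+v<(n_r-\lceil\kappa\rceil)b_v(v/\kappa)$. The perturbation $P$ can be arbitrarily small.

The theorem reaches far beyond any first-order sensitivity argument. Once $n_a>n_r(v+1)$, the adversary can cancel both the steady-state residual and its Jacobian in $\delta$ at any chosen point. The range (5) is exponential in $v$, so the proof has to control highly degenerate zeros.

### D. The channel limit

We can now state the main theorem.

**Theorem 4.4.** We have $n_a^*(v,1)=1$, and
$$
\begin{aligned}
\tfrac13(n_r-2)N_v-v-1&\le n_a^*(v,n_r)\le n_rN_v &&(n_r\ge3),\\
\tfrac13N_{v-4}-v+3&\le n_a^*(v,2)\le2N_v &&(v\ge5).
\end{aligned}
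$$
Consequently, there are absolute constants $c,C$ such that, for all $v\ge1$ and $n_r\ge2$,
$$c\,\frac{n_r}{\sqrt v}\Big(\frac{3\sqrt3}{2}\Big)^v\le n_a^*(v,n_r)\le C\,\frac{n_r}{\sqrt v}\Big(\frac{3\sqrt3}{2}\Big)^v.$$
The lower bounds hold even among systems in which only the detector is uncertain and all matrices are affine in $\delta$.

*Proof.* See Appendix A.4. ∎

In words, residuals help linearly and uncertain parameters help exponentially, at the rate of about $2.598$ per parameter. This gain requires a second residual.

**Corollary 4.5.** Let $m\ge1$ be an integer. The largest $n_a$ for which some admissible system has $\pi(\alpha)=o(\alpha^{-v/m})$ as $\alpha\to\infty$ lies between
$$\big(n_r-\lceil v/m\rceil\big)\binom{v+m-1}{v}-v-1\qquad\text{and}\qquad n_r\binom{v+m-1}{v}.$$

*Proof.* The upper bound is Theorem 4.2. For the lower bound, apply Theorem 4.3 with $\kappa=v/m$ and large $d$ to the system $x[k+1]=a[k]$, $y_p=y_h=x$, $y_r=0$. ∎

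The ratio of these bounds tends to one as $n_r\to\infty$. For even $v$ and $m=v/2$, the condition on $\pi$ forces the expected loss to vanish as the attack energy grows. The limit for this stronger form of protection is therefore $(1+o(1))\,n_rN_v/3$.

## V. Numerical example

Let $v=n_r=1$ and $n_a=2$, with
$$x[k+1]=a[k],\qquad y_p=x,\qquad y_r=x_1+\delta x_2.$$
An attack that is stealthy for all $\delta$ satisfies $\|a_1\pm a_2\|\le1$, and hence $\|y_p\|^2\le1$. The restricted problem of [3] thus has value 1. However, an attack with $a_1=0$ and $\|a_2\|=\alpha\ge1$ is stealthy with probability $1/\alpha$. Its expected loss is $\alpha$, so $\gamma_{RA}=\infty$.

For arbitrary $n_a$, take $y_r=\sum_i\delta^{i-1}x_i$. Any $n_a$ distinct samples give an invertible Vandermonde matrix, so the sampled problem of [3] is bounded. The restricted problem therefore has no channel limit at all.

Table I evaluates Theorem 4.4, together with the bound $n_a^*\ge n_r$. For instance, three residuals and ten parameters can withstand 990 channels. Yet 34 channels already let the adversary cancel the residual to first order.

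**TABLE I: Bounds on $n_a^*(v,n_r)$**

| $v$ | $n_r=1$ | $n_r=2$ | $n_r=3$ | $n_r=10$ |
|---|---|---|---|---|
| 6 | 1 | 2 to 168 | 21 to 252 | 217 to 840 |
| 10 | 1 | 21 to 6,006 | 990 to 9,009 | 7,997 to 30,030 |
| 14 | 1 | 990 to 232,560 | 38,745 to 348,840 | 310,065 to 1,162,800 |

## VI. Conclusion and future work

We determined, up to absolute constants, how many attack channels an uncertain control system can withstand with bounded maximum expected loss. With at least two residuals, the number grows exponentially in the number of uncertain parameters, with base $3\sqrt3/2$.

We have not determined the exact constant in Theorem 4.4. For two residuals, we proved existence but not genericity. Our detectors have large order, and our bounds on the value of the risk are not explicit. Future work could address these points, as well as adversaries that learn $\delta$ from eavesdropped data.

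## Appendix

### A.1. Polynomial maps with a small log canonical threshold

We begin by recalling the tools from singularity theory. In Appendices A.1–A.3, $x$ denotes a polynomial variable, and $\mathcal P_d$ is the space of complex polynomials of degree at most $d$ in $v$ variables.

**Log canonical thresholds [10].** For a polynomial map $f:\mathbb C^v\to\mathbb C^M$, let
$$\operatorname{lct}_{x_0}(f)\triangleq\sup\{p\ge0:\ |f|^{-2p}\text{ is integrable near }x_0\text{ in }\mathbb C^v\}.$$
It is zero exactly when $f=0$, and infinite exactly when $f(x_0)\ne0$. It depends only on the ideal generated by the entries of $f$. It is unchanged when $f$ is multiplied by a polynomial that is nonzero at $x_0$. We use the following known facts.

**(F1)** On $\mathcal P_d^M$, the function $\operatorname{lct}_0$ takes finitely many values, and each set $\{\operatorname{lct}_0\le t\}$ is Zariski closed [10, Properties 1.23, 1.24].

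**(F2)** Let $f\ne0$ and $f(0)=0$. Then $\operatorname{lct}_0(f)=\min_E\mathcal A(E)/\operatorname{ord}_E(f)$. Here $E$ ranges over the prime divisors over $\mathbb C^v$ whose center contains $0$, $\mathcal A(E)$ is the log discrepancy, and $\operatorname{ord}_E(f)=\min_i\operatorname{ord}_E(f_i)$ [10, Theorems 1.1, 1.2]. Every minimizing valuation is monomial along a stratum of one fixed log resolution [11, Lemma 6.7]. Since its weights are integers, only countably many valuations $\operatorname{ord}_E$ attain the minimum.

**(F3)** For a nonzero proper monomial ideal $\mathfrak b$, the threshold $\operatorname{lct}_0(\mathfrak b)$ is the minimum of $\sum_iw_i$ over all $w\ge0$ such that $w\cdot\beta\ge1$ whenever $x^\beta\in\mathfrak b$ [12], [10, Example 1.9].

**(F4)** Let $f(x,s)$ be a polynomial map and $0<p<\operatorname{lct}_{x_0}f(\cdot,s_0)$. There are complex neighborhoods $U$ of $x_0$ and $W$ of $s_0$ with $\sup_{s\in W}\int_U|f(x,s)|^{-2p}<\infty$ [13, Theorem 0.2(2)].

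**(F5)** Let $F$ be a real polynomial map and $p>0$. If $|F|^{-2p}$ is integrable on a complex neighborhood of a real point, then $|F|^{-p}$ is integrable on a real neighborhood of it (see [14]). Indeed, take a log resolution defined over $\mathbb R$. Locally, $|F|$ and the Jacobian are comparable to $\prod|y_i|^{a_i}$ and $\prod|y_i|^{k_i}$. Complex integrability forces $pa_i<k_i+1$, which gives real integrability.

De Fernex, Ein and Mustață [15] proved that an ideal with threshold $\kappa$ has colength at least $(v/\kappa)^v/v!$. This is exponentially too small for our purpose. We keep their reduction to monomial ideals and replace their volume estimate by a sharp lattice point count.

**Lemma A.1.** Let $\mathfrak a\subset\mathbb C[x]$ be a nonzero ideal with $\operatorname{lct}_0(\mathfrak a)\le\kappa$. Then $\mathfrak a\cap\mathcal P_d$ has codimension at least $b_v(v/\kappa_d)$ in $\mathcal P_d$.

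*Proof.* *Step 1 (Reduction to counting).* Fix a monomial order and a Gröbner basis $g_1,\dots,g_l$ of $\mathfrak a$, with initial ideal $\mathfrak b$. There are integers $\omega_j,e_i$ such that $t^{e_i}g_i(t^{-\omega_1}x_1,\dots,t^{-\omega_v}x_v)$ tends to the leading term of $g_i$ as $t\to0$. For $t\ne0$, this rescaling preserves the threshold. Hence $\operatorname{lct}_0(\mathfrak b)\le\kappa$ by (F1).

By (F3), there is $w^0\ge0$ with $\sum_iw^0_i=\kappa$ and $w^0\cdot\beta\ge1$ for all $x^\beta\in\mathfrak b$. Put $w_i=w_i^0+1/(d+1)$, so that $\sum_iw_i=\kappa_d$. The monomials with $w\cdot\beta<1$ have degree at most $d$ and lie outside $\mathfrak b$. They are therefore linearly independent modulo $\mathfrak a$, and it remains to count them.

*Step 2 (Counting with Pólya's urn).* Draw $\rho$ uniformly from the probability simplex in $\mathbb R^v$. Given $\rho$, draw indices $i_1,i_2,\dots$ independently from $\rho$. Let $\beta^{(j)}$ be the exponent vector of $x_{i_1}\cdots x_{i_j}$. For every $\beta$ of degree $j$, Dirichlet's integral gives
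$$\mathbb P(\beta^{(j)}=\beta)=\frac{j!}{\beta!}\cdot\frac{(v-1)!\,\beta!}{(v+j-1)!}=\binom{v+j-1}{j}^{-1}.$$
Let $\tau\le d+1$ be the first $j$ with $w\cdot\beta^{(j)}\ge1$. Since $w\cdot\beta^{(j)}$ increases with $j$,
$$\#\{\beta:w\cdot\beta<1\}=\sum_{j\ge0}\binom{v+j-1}{j}\mathbb P(j<\tau)=\mathbb E\,b_v(\tau).$$
Wald's identity gives $(w\cdot\rho)\,\mathbb E[\tau\mid\rho]\ge1$. Since $\mathbb E[w\cdot\rho]=\kappa_d/v$, Jensen's inequality yields $\mathbb E\tau\ge v/\kappa_d$. As $b_v$ is convex and increasing, $\mathbb E\,b_v(\tau)\ge b_v(v/\kappa_d)$. ∎

Letting $d\to\infty$ shows that the colength is at least $b_v(v/\kappa)$. Equality holds for every power of the maximal ideal, with $\kappa$ equal to its threshold.

**Lemma A.2.** Let $r=\lceil\kappa\rceil<M$. The algebraic cone
$$Z_d\triangleq\{f\in\mathcal P_d^M:\ \operatorname{lct}_0(f)\le\kappa\}$$
has codimension at least $(M-r)\,b_v(v/\kappa_d)$.

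*Proof.* Write $f=(g,g')$, where $g$ consists of the first $r$ entries. By (F1), the set
$$Z^\circ\triangleq\{f\in Z_d\setminus\{0\}:\ \operatorname{lct}_0(g)=\operatorname{lct}_0(f)\}$$
is constructible.

*Step 1 ($Z^\circ$ is dense in $Z_d\setminus\{0\}$).* Let $0\ne f\in Z_d$ and $0<p<\operatorname{lct}_0(f)$. Then $p<r$. For a standard complex Gaussian $r\times M$ matrix $R$ and any $y\in\mathbb C^M$, we thus have $\mathbb E|Ry|^{-2p}=C|y|^{-2p}$ with $C<\infty$. By Fubini's theorem, $\operatorname{lct}_0(Rf)\ge p$ for almost every $R$, as in [13, Proposition 1.5].

Let $p$ increase to $\operatorname{lct}_0(f)$ along a sequence. Since $|Rf|\le C|f|$, we get $\operatorname{lct}_0(Rf)=\operatorname{lct}_0(f)$ for almost every $R$. Hence $Tf\in Z^\circ$ for almost every invertible $M\times M$ matrix $T$, and we may let $T\to I$.

*Step 2 (The fibers over $g$ are small).* Let $f=(g,g')\in Z^\circ$ have threshold $t\le\kappa$, and let $E$ attain the minimum in (F2) for $f$. Then
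$$\mathcal A(E)=t\operatorname{ord}_E(f)\le t\operatorname{ord}_E(g)\le\mathcal A(E).$$
So $E$ also attains the minimum for $g$. By (F2), it belongs to a countable set that depends only on $g$. Every entry of $f$ lies in the ideal
$$\mathfrak a_E=\{h\in\mathbb C[x]:\ \operatorname{ord}_E(h)\ge\mathcal A(E)/\kappa\},$$
and $\operatorname{lct}_0(\mathfrak a_E)\le\kappa$ by (F2).

The fiber of $Z^\circ$ over $g$ is thus covered by countably many subspaces $(\mathfrak a_E\cap\mathcal P_d)^{M-r}$. By Lemma A.1, each has codimension at least $(M-r)b_v(v/\kappa_d)$. The fiber is constructible, so it satisfies the same bound. Therefore $Z^\circ$ and its closure do too.

By Step 1, this proves the lemma unless $Z_d=\{0\}$. That case follows from $b_v(v/\kappa_d)\le b_v(d+1)=\dim\mathcal P_d$. ∎

### A.2. A uniform volume estimate

The adversary chooses the frequency and the direction, so we need real volume estimates that are uniform in parameters.

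**Lemma A.3.** Let $f(x,s)$ be a real polynomial map on $\mathbb R^v\times\mathbb R^q$, and let $S\subset\mathbb R^q$ be compact. Suppose that $\operatorname{lct}_xf(\cdot,s)>\kappa$ for all $(x,s)\in\Omega\times S$. Then there are $\kappa'>\kappa$ and $C$ such that
$$\operatorname{vol}\{x\in\Omega:|f(x,s)|\le\epsilon\}\le C\epsilon^{\kappa'}\qquad\text{for all }s\in S,\ \epsilon>0.$$

*Proof.* Fix $(x_0,s_0)\in\Omega\times S$. Choose $p<\operatorname{lct}_{x_0}f(\cdot,s_0)$ and an integer $L$ with $p-q/L>\kappa$. Define a real polynomial map by
$$F(x^1,\dots,x^L,s)=f(x^1,s)\otimes\dots\otimes f(x^L,s).$$
Its norm is $\prod_i|f(x^i,s)|$. By (F4), $|F|^{-2p}$ is integrable on a complex neighborhood of $(x_0,\dots,x_0,s_0)$. By (F5), there are real balls $U$ around $x_0$ and $W$ around $s_0$ with
$$\int_W\Big(\int_U|f(x,s)|^{-p}dx\Big)^Lds<\infty.$$

Let $V(s,\epsilon)=\operatorname{vol}\{x\in U:|f(x,s)|\le\epsilon\}$. Markov's inequality gives $\int_WV(s,\epsilon)^Lds\le C\epsilon^{pL}$. Since $f$ is Lipschitz on $U\times W$, we have $V(s,\epsilon)\le V(s',C\epsilon)$ whenever $|s-s'|\le\epsilon$. Integrating over such $s'$ gives
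$$\epsilon^qV(s,\epsilon)^L\le C\epsilon^{pL}$$
for $s$ near $s_0$ and small $\epsilon$. Hence $V(s,\epsilon)\le C\epsilon^{p-q/L}$.

Cover $\Omega\times S$ by finitely many such neighborhoods and take the smallest exponent. Larger values of $\epsilon$ are handled by increasing $C$. ∎

### A.3. Proof of Theorem 4.3

Put $M=n_r$ and $K=n_a+v+1$. By (5) and Lemma A.2, the cone $Z_d$ has codimension at least $K$. Hence there is a complex subspace $\Lambda\subset\mathcal P_d^M$ with
$$\dim\Lambda=K,\qquad\Lambda\cap Z_d=\{0\}.\tag{6}$$

*Step 1 (The exceptional set).* Let $\Theta$ be the compact set of triples $\theta=(z,\xi,\delta_0)$ with $z\in\mathbb T$, $|\xi|=1$ and $\delta_0\in\Omega$. For $\theta\in\Theta$ and $P\in\Pi$, put
$$f_0(x)=\mathcal G(z,\delta_0+x)\xi,\qquad h(x)=\mathcal H(z,\delta_0+x)\xi,\qquad Q(x)=P(\delta_0+x).$$
We have $h(0)\ne0$, because $H$ has full column rank. Let $d'$ bound the degrees of $f_0$ and $Qh$ for all $(P,\theta)$. Call $(P,\theta)$ *bad* if $f_0+Qh\in Z_{d'}$.

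By (F1), the bad pairs form a closed semialgebraic set. Its projection $\mathcal E\subset\Pi$ is semialgebraic, and it is closed because $\Theta$ is compact. We show that $\dim\mathcal E<\dim\Pi$.

Let $\Theta_1$ be the set of triples for which $h(0)$ is real. Let $\Theta_2$ be the set for which $h(0)$ and its conjugate are linearly independent. Any other triple can be moved into $\Theta_1$ by changing the phase of $\xi$, which does not affect badness.

For fixed $(z,\delta_0)$, the vectors $\xi$ with $\mathcal H(z,\delta_0)\xi$ real form a real subspace $V$. Injectivity gives $V\cap iV=\{0\}$, so $\dim_{\mathbb R}V\le n_a$. Therefore
$$\dim\Theta_1\le n_a+v<K,\qquad\dim\Theta_2\le2n_a+v<2K.\tag{7}$$

*Step 2 (A subspace of good directions).* Fix $\theta\in\Theta_j$. A bar over a polynomial denotes conjugation of its coefficients. In the complexification $\Pi_{\mathbb C}$, we construct a subspace $\Lambda'$ of dimension $jK$ such that
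$$Q\in\Lambda',\quad Qh\in Z_{d'},\quad Q\bar h\in Z_{d'}\quad\Longrightarrow\quad Q=0.\tag{8}$$

If $j=1$, choose $l$ with $h_l(0)\ne0$. Let $\Lambda'$ consist of the matrices whose $l$-th column is some $g\in\Lambda$ and whose other columns vanish. Then $Qh=h_lg$, so (6) gives (8).

If $j=2$, renumber the entries of $h$ so that $\eta=h_1\bar h_2-h_2\bar h_1$ is nonzero at $0$. Put $\phi=(\bar h_2,-\bar h_1,0,\dots,0)^T$ and
$$\Lambda'=\{g\phi^T+g'\bar\phi^T:\ g,g'\in\Lambda\}.$$
These matrices have degree at most $d+d_H$. They satisfy $Qh=\eta g$ and $Q\bar h=\bar\eta g'$. Thus $\dim\Lambda'=2K$, and (6) again gives (8).

*Step 3 (Codimension for fixed $\theta$).* We claim that the complex algebraic set
$$Y=\{Q\in\Pi_{\mathbb C}:\ f_0+Qh\in Z_{d'},\ \bar f_0+Q\bar h\in Z_{d'}\}$$
has codimension at least $jK$.

Suppose not. The projective closure of $Y$ meets the hyperplane at infinity in dimension $\dim Y-1$. By the projective dimension theorem, this intersection meets the projectivization of $\Lambda'$. Hence there are $Q_n\in Y$ and scalars $t_n\to0$ with $t_nQ_n\to Q_\infty\in\Lambda'\setminus\{0\}$. Since $Z_{d'}$ is a closed cone, it contains
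$$Q_\infty h=\lim t_n(f_0+Q_nh)\qquad\text{and}\qquad Q_\infty\bar h=\lim t_n(\bar f_0+Q_n\bar h).$$
This contradicts (8) and proves the claim.

The cone $Z_{d'}$ is invariant under conjugation. So the linear isomorphism $P\mapsto Q$ sends the bad $P$ to real points of $Y$. These have real codimension at least $jK$ in $\Pi$. Together with (7), this shows that the bad pairs over $\Theta_1\cup\Theta_2$ have dimension less than $\dim\Pi$. Thus $\mathcal E$ has measure zero.

*Step 4 (Conclusion).* Let $P\notin\mathcal E$. For every $z\in\mathbb T$ and unit vector $\xi$, the map $\delta\mapsto(\mathcal G+P\mathcal H)(z,\delta)\xi$ has threshold greater than $\kappa$ at every point of $\Omega$.

Write this map as $f^{(1)}+if^{(2)}$, where $f^{(1)}$ and $f^{(2)}$ are real polynomials in $\delta$ and $s=(\operatorname{Re}z,\operatorname{Im}z,\operatorname{Re}\xi,\operatorname{Im}\xi)$. For complex $\delta$,
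$$|f^{(1)}+if^{(2)}|\le\sqrt2\,|(f^{(1)},f^{(2)})|,$$
so the map $(f^{(1)},f^{(2)})$ also has thresholds greater than $\kappa$. Since $\chi$ is bounded on $\mathbb T\times\Omega$, Lemma A.3 gives $\mu(\epsilon)\le C\epsilon^{\kappa'}$. The remaining claims follow from Lemma 4.1. ∎

### A.4. Proof of Theorem 4.4

The upper bounds are Theorem 4.2. For the lower bounds, take the process $x_p[k+1]=a[k]$ with zero controller, measurement $y=x_p$, and $y_p=x_p$. The detector $y_r=y$ gives $\gamma_{RA}\le1$. Hence $n_a^*(v,n_r)\ge n_r$, and in particular $n_a^*(v,1)=1$.

*Step 1 ($n_r\ge3$).* For even $v$, we have $b_v(v/2)=N_v/3$. For odd $v$, interpolation gives $b_v(v/2)\ge N_v/2$. So if $n_a+v<(n_r-2)N_v/3$, then (5) holds with $\kappa=2$ and large $d$.

Apply Theorem 4.3 with $y_r=0$ and $y_h=y$. It gives a polynomial matrix $P$ of degree at most $d$ such that the residual $P(\delta)y$ satisfies $\mu(\epsilon)\le C\epsilon^{\kappa'}$ with $\kappa'>2$. The largest integer $n_a$ allowed here is at least $(n_r-2)N_v/3-v-1$.

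To make the dependence on $\delta$ affine, use the stable detector
$$s_0[k+1]=y[k],\qquad s_j[k+1]=\begin{bmatrix}1\\ \delta\end{bmatrix}\otimes s_{j-1}[k]\quad(1\le j\le d).$$
For a suitable constant matrix $C_e$, we have $C_es_d[k]=P(\delta)y[k-d-1]$. The delay does not change $\mu$.

*Step 2 ($n_r=2$).* Write $\delta=(\delta',t)$ with $t\in[-1,1]^4$. Take the system of Step 1 with three residuals and the $v-4$ parameters $\delta'$. Call its transfer matrix $G$. Since $\kappa'>2$,
$$\sup_{z\in\mathbb T,\,|\xi|=1}\mathbb E\,|G(z,\delta')\xi|^{-2}<\infty.$$
Multiply its residual by
$$R(t)=\begin{bmatrix}t_1&t_2&t_3\\t_2&t_3&t_4\end{bmatrix}.$$
The system remains affine in $\delta$.

For a real unit vector $w$, the linear map $t\mapsto R(t)w$ has rows $(w_1,w_2,w_3,0)$ and $(0,w_1,w_2,w_3)$. It has rank two, so compactness gives $\mathbb P(|R(t)w|\le\epsilon)\le C\epsilon^2$ uniformly in $w$. For complex $w\ne0$, pass to the larger of its real and imaginary parts. This gives $\mathbb P(|R(t)w|\le\epsilon)\le C\epsilon^2|w|^{-2}$.

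Taking $w=G(z,\delta')\xi$ and averaging over $\delta'$ yields $\mu(\epsilon)\le C\epsilon^2$. By Lemma 4.1, the risk is bounded. This gives $n_a^*(v,2)\ge N_{v-4}/3-(v-4)-1$.

*Step 3 (Absolute constants).* We have $n_r-2\ge n_r/3$ for $n_r\ge3$, and $N_{v-4}\ge cN_v$ by Stirling's formula. The lower bounds above therefore exceed $c\,n_rN_v$ once $v$ is larger than an absolute constant. For the finitely many remaining values of $v$, use $n_a^*\ge n_r$. ∎
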